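# CHI-SQUARE AND QUARTIC APPROXIMATIONS FOR A TEST OF HIGH DIMENSIONAL COVARIANCE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Wu (2020) approximated the null distribution of a statistic for off-diagonal covariance structure by a linear combination of $\chi_1^2$ variables. They obtained the rate $n^{-\delta/(10+4\delta)}$ for Volterra processes of fixed order, assuming $4+2\delta$ moments with $0<\delta\le1$, a vanishing third moment and a condition on fourth cumulants. We show that the last two assumptions can be dropped whenever the innovation takes at least three values. The approximation is then valid under four moments, uniformly in the dimension and the coefficients. Under $4+2\delta$ moments its optimal uniform rate is $n^{-\delta/(4+2\delta)}$. For two-valued innovations and order at least two, uniform validity fails. Under a moment equivalence condition, we give a necessary and sufficient condition for the chi-square approximation. Under the same condition, a quartic polynomial of a Gaussian vector approximates the statistic for every index set and every alternative. In a one-factor model with Rademacher variables, the chi-square approximation holds exactly when $p=o(n^2)$.

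*Keywords and phrases:* Berry–Esseen bound, covariance testing, Volterra process, Wiener chaos.

## 1. Introduction

Many tests on large covariance matrices are based on estimated Frobenius distances. Their null distributions are close to normal when no eigenvalue dominates; see Chen, Zhang and Zhong (2010) and Cai and Ma (2013). Under strong dependence, as in factor models, a linear combination of chi-square variables is used instead. This paper studies when that approximation is correct, how accurate it is, and what replaces it when it fails.

### 1.1. Testing covariance structure

Suppose that $\boldsymbol X_1,\dots,\boldsymbol X_n$ are i.i.d. copies of $\boldsymbol X=(X_1,\dots,X_p)^T$, whose covariance matrix is $\Sigma=(\sigma_{jk})$. Given an index set $\mathcal S$ and numbers $\sigma_{jk,0}$, the hypothesis is
$$H_0:\ \sigma_{jk}=\sigma_{jk,0}\quad\text{for all }(j,k)\in\mathcal S.\tag{1.1}$$
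Han and Wu (2020, Theorem 2.1) studied the unbiased estimator of $\sum_{j\ne k}(\sigma_{jk}-\sigma_{jk,0})^2$ for Volterra processes. Building on Xu, Zhang and Wu (2014), they proved a chi-square approximation with error $O(n^{-\delta/(10+4\delta)})$ for arbitrary $p$. This is $O(n^{-1/14})$ under six moments. Their theorem assumes that the fourth cumulants do not cancel the Gaussian part of the variance; see (2.2) below. They verified this for nondegenerate linear processes, and they left the optimal rate open.

For general U-statistics of order two in high dimension, Huang et al. (2023) obtained the rate $n^{-1/14}$ under third moments. Huang and Orbanz (2024) showed that third moments alone cannot give more than $n^{-1/12}$. For polynomials of higher degree the exponent deteriorates further (Huang, Austern and Orbanz (2024)). Chakraborty and Das (2026) reached $n^{-1/8}$ for norms of Hilbert space valued U-statistics, under fourth moments of the kernel and a lower bound on the second eigenvalue.

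More is known when the distribution and the kernel are fixed. Bentkus and Götze (1999) treated operators with sufficiently many nonzero eigenvalues. Liu et al. (2026) proved the sharp rate $n^{-\min(r,3)/6}$ for degenerate U-statistics of spectral rank $r$ under third moments. Their constant depends on the distribution and the kernel, so their theorem does not cover a growing dimension.

### 1.2. Results and methods

We improve Theorem 2.1 of Han and Wu (2020) in three ways.

First, the cumulant condition follows from the Volterra model, of any fixed order, as soon as the innovation takes three values. Four moments then suffice for uniform validity. For order at least two, the exclusion of two-valued laws is necessary.

Second, for such innovations with $4+2\delta$ moments, $0<\delta\le1$, we find the optimal uniform rate. Under six moments it is $n^{-1/6}$.

Third, under a moment equivalence condition, we describe what happens without the cumulant condition. Weakening that condition by a factor $o(n)$ makes it necessary and sufficient. Beyond this point the terms created by estimating the mean survive in the limit, and a quartic Gaussian polynomial takes the place of the chi-square combination.

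The proofs use several earlier ideas. Wiener chaos limits for symmetric statistics go back to Rubin and Vitale (1980). Our lower bound on the variance uses Bombieri's inequality for products of polynomials (Beauzamy et al. (1990)). The Gaussian approximation combines Lindeberg's method with Kane's strong anti-concentration inequality, whose proof by random circles we adapt; see Kane (2014, 2017). Smoothing a polynomial threshold by ratios of successive derivatives is an idea from pseudorandomness; see Kelley and Meka (2022) and the related construction of O'Donnell, Servedio and Tan (2020).

### 1.3. Organization of the paper

Section 2 treats the off-diagonal hypothesis. Section 3 gives the quartic approximation for a general index set. Appendix A proves the main results, using the Gaussian approximation lemmas of Appendix B.

### 1.4. Notation

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $|\cdot|_F$ for that of a matrix, and $\|U\|_q=(\mathsf E|U|^q)^{1/q}$. Let $(n)_\ell=n(n-1)\cdots(n-\ell+1)$, and let $\sum^*$ denote summation over distinct indices. The Kolmogorov distance is $d_K(U,U')=\sup_t|\mathsf P(U\le t)-\mathsf P(U'\le t)|$. The positive constants $c,C$ may change from line to line.

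For a centered Gaussian vector $G$ with an independent copy $G'$, the Wick version of a polynomial $f$ is
$${:}f(G){:}\ =\mathsf E\{f(G+\sqrt{-1}\,G')\mid G\}.$$
For example, ${:}g^4{:}=H_4(g)=g^4-6g^2+3$ when $g\sim N(0,1)$.

## 2. Testing Off-diagonal Covariance Structure

### 2.1. Overview

Let $n\ge4$ and $s_{il,jk}=(X_{ij}-X_{lj})(X_{ik}-X_{lk})/2$. The statistic in (2.1)–(2.2) of Han and Wu (2020) can be written as
$$\mathcal T_{\mathcal S}=\frac1{(n)_4}\sum^*_{i_1,\dots,i_4}\ \sum_{(j,k)\in\mathcal S}(s_{i_1i_2,jk}-\sigma_{jk,0})(s_{i_3i_4,jk}-\sigma_{jk,0}).\tag{2.1}$$
It does not depend on the mean, so we take $\mathsf E\boldsymbol X=0$. Define
$$\boldsymbol W=(X_jX_k-\sigma_{jk})_{(j,k)\in\mathcal S},\qquad \Gamma=\mathsf{Cov}(\boldsymbol W),\qquad \Gamma^0=(\sigma_{jj'}\sigma_{kk'}+\sigma_{jk'}\sigma_{kj'})_{(j,k),(j',k')\in\mathcal S}.$$
Thus $\Gamma^0$ is the value of $\Gamma$ for Gaussian data, and $\Gamma-\Gamma^0$ consists of fourth cumulants. Put $\chi_\Gamma=\sum_l\lambda_l(\eta_l-1)$, where the $\lambda_l$ are the eigenvalues of $\Gamma$ and the $\eta_l$ are i.i.d. $\chi_1^2$.

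In the rest of this section $\mathcal S=\mathcal S_1=\{(j,k):j\ne k\}$, the hypothesis $H_0$ holds, and $\Gamma\ne0$. We write
$$\hat T_n=\mathcal T_{\mathcal S_1},\qquad \Delta_n=d_K(n\hat T_n,\chi_\Gamma).$$
This is the distance bounded by Han and Wu. Their cumulant condition, Assumption 2.2 of their paper, is equivalent to
$$|\Gamma^0|_F\le C|\Gamma|_F.\tag{2.2}$$

### 2.2. Asymptotic properties

**Assumption 2.1.** For a fixed order $d$,
$$X_{ij}=\sum_{I\subset\{1,\dots,N\},\ 1\le|I|\le d}a_{j,I}\prod_{l\in I}\xi_{il},$$
where the $\xi_{il}$ are i.i.d. copies of $\xi$, with $\mathsf E\xi=0$, $\mathsf E\xi^2=1$ and $\mathsf E\xi^4<\infty$.

This is the Volterra model of Han and Wu without the requirement $\mathsf E\xi^3=0$. We call a choice of $p$, $N$ and the coefficients a *design*. Let $\Delta_n^*$ be the supremum of $\Delta_n$ over all designs with $\Gamma\ne0$. Define $\varsigma\ge0$ by
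$$\varsigma^2=\mathsf E(\xi^2-1-\xi\,\mathsf E\xi^3)^2=\mathsf E\xi^4-1-(\mathsf E\xi^3)^2.$$
It vanishes exactly when $\xi$ is two-valued.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds.*

*(i) If $\xi$ is not two-valued, then (2.2) holds for every design, with $C$ depending only on $d$ and the law of $\xi$. Moreover $\Delta_n^*\to0$.*

*(ii) If $\|\xi\|_{4+2\delta}\le M$ for some $0<\delta\le1$, and $\varsigma\ge1/M$, then*
$$\Delta_n^*\le C(d,M)\,n^{-\delta/(4+2\delta)}.\tag{2.3}$$

*(iii) If $\xi$ is two-valued and $d\ge2$, then $\liminf_n\Delta_n^*>0$.*

The rate (2.3) cannot be improved, even for models satisfying all the assumptions of Han and Wu.

**Theorem 2.2.** *Let $0<\delta\le1$, $p=2$ and $X_1=X_2=\xi$.*

*(i) There is $c>0$ such that, for each large $n$, some symmetric law with $\mathsf E\xi^2=1$, $\|\xi\|_{4+2\delta}\le2$ and $\varsigma\ge1$ gives $\Delta_n\ge cn^{-\delta/(4+2\delta)}$.*

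*(ii) For each $\gamma>\delta/(4+2\delta)$, some fixed symmetric law with $\mathsf E\xi^2=1$, $\|\xi\|_{4+2\delta}<\infty$ and $\varsigma\ge1$ gives $n^\gamma\Delta_n\to\infty$.*

**Remark 2.1.** These theorems answer the question in Remark 2.1 of Han and Wu (2020) over their whole moment range. For $\delta=1$ the exponent is that of the rank-one case in Liu et al. (2026), which is thus attained uniformly over dimensions and spectra. We make no claim of optimality when more than six moments exist. □

The next result needs no process structure. Its assumption is stated for a general index set.

**Assumption 2.2.** There are $0<\delta\le1$ and $K\ge1$ such that, for all vectors $a$ and $b$,
$$\|a^T\boldsymbol W+b^T\boldsymbol X\|_{2+\delta}\le K\|a^T\boldsymbol W+b^T\boldsymbol X\|_2<\infty.$$

By Lemma A.1, this holds for Volterra processes with $4+2\delta$ moments, including two-valued ones, with $K$ independent of the design. It also holds for every log-concave $\boldsymbol X$, with $\delta=1$ and an absolute $K$, by the equivalence of polynomial moments (Carbery and Wright (2001)).

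**Theorem 2.3.** *Suppose that Assumption 2.2 holds, and let $\tau_n=|\Gamma^0|_F/(n|\Gamma|_F)$. With absolute constants $c$ and $C$,*
$$c\min(1,\tau_n)^4-CKn^{-\delta/(4+2\delta)}\le\Delta_n\le C\tau_n^{1/4}+CKn^{-\delta/(4+2\delta)}.\tag{2.4}$$
*Hence, along any sequence of models with $Kn^{-\delta/(4+2\delta)}\to0$, we have $\Delta_n\to0$ if and only if*
$$|\Gamma^0|_F=o(n|\Gamma|_F).\tag{2.5}$$

**Remark 2.2.** Let $\Sigma'$ be $\Sigma$ with the row and column of one largest variance deleted. By Lemma A.3, $|\Gamma^0|_F$ lies between absolute multiples of $|\Sigma|_F|\Sigma'|_F$, which makes (2.5) easier to check. We do not claim that the powers of $\tau_n$ in (2.4) are sharp. □

## 3. Testing a General Substructure

Now let $\mathcal S$ be arbitrary, and do not assume $H_0$. Consider the polynomial
$$\Psi(y,z)=\sum_{(j,k)\in\mathcal S}(\sigma_{jk}-\sigma_{jk,0}+y_{jk}-z_jz_k)^2=\sum_{\ell=0}^4\Psi_\ell(y,z),$$
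where $\Psi_\ell$ is homogeneous of degree $\ell$. Let $(\boldsymbol Y,\boldsymbol Z)$ be centered Gaussian with the covariance matrix of $(\boldsymbol W,\boldsymbol X)$, and set
$$\mathcal G_{\mathcal S}=\sum_{\ell=0}^4\frac{n^{\ell/2}}{(n)_\ell}\,{:}\Psi_\ell(\boldsymbol Y,\boldsymbol Z){:}\,.\tag{3.1}$$
Under $H_0$ we have $\Psi_0=\Psi_1=0$, and ${:}\Psi_2{:}=|\boldsymbol Y|^2-\operatorname{tr}\Gamma$ has the law of $\chi_\Gamma$.

**Theorem 3.1.** *Under Assumption 2.2, for every $\mathcal S$ and all values $\sigma_{jk,0}$,*
$$d_K(\mathcal T_{\mathcal S},\mathcal G_{\mathcal S})\le CKn^{-\delta/(4+2\delta)},$$
*where $C$ is an absolute constant.*

**Corollary 3.1.** *Assume $H_0$ and $\Gamma\ne0$.*

*(i) Suppose that Assumption 2.2 holds with $Kn^{-\delta/(4+2\delta)}\to0$. Then $d_K(n\mathcal T_{\mathcal S},\chi_\Gamma)\to0$ if and only if $\mathsf{Var}(n\mathcal T_{\mathcal S})/(2|\Gamma|_F^2)\to1$.*

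*(ii) Parts (i) and (ii) of Theorem 2.1 also hold for $\mathcal S=A\times B$ with $A,B$ disjoint. When $d=1$, they hold for every $\mathcal S$.*

The sets $A\times B$ arise in testing the covariance between two subvectors. For $d\ge2$ and innovations taking at least three values, we do not know whether (2.2) is automatic for every index set. Theorem 3.1 applies in either case.

**Example 3.1.** Let $X_j=\xi_0+\xi_j$, where $\xi_0,\dots,\xi_p$ are independent Rademacher variables. Take $\mathcal S=\mathcal S_1$ and assume $H_0$. Then $\tau_n\asymp\sqrt p/n$, so $\Delta_n\to0$ if and only if $p=o(n^2)$. Let $g,g_0$ be independent standard normal variables. As $n,p\to\infty$,
$$\frac{n\hat T_n}{p^{3/2}}\Rightarrow\sqrt8\,g+\kappa H_4(g_0)\qquad\text{if }\sqrt p/n\to\kappa<\infty,$$
$$\frac{n^2\hat T_n}{p^2}\Rightarrow H_4(g_0)\qquad\text{if }\sqrt p/n\to\infty.$$
Thus, without (2.2), even a linear process with bounded innovations can require a restriction on $p$. The details are at the end of Appendix A. □

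## APPENDIX A: PROOFS OF THE MAIN RESULTS

We use the following facts about a standard Gaussian vector $G$; see Janson (1997, Chapters 3 and 5). If $P(z)=\langle\psi,z^{\otimes\ell}\rangle$ with $\psi$ symmetric, then ${:}P(G){:}$ is the projection of $P(G)$ on the $\ell$th Wiener chaos, and
$$\|{:}P(G){:}\|_2^2=\ell!\,|\psi|^2\ge\sup_{|z|=1}P(z)^2.\tag{A.1}$$
Every polynomial $f$ of degree at most $m$ satisfies
$$\|f(G)\|_4\le3^{m/2}\|f(G)\|_2.\tag{A.2}$$
For homogeneous $P$ and $Q$, Bombieri's inequality (Beauzamy et al. (1990)) reads
$$\|{:}(PQ)(G){:}\|_2\ge\|{:}P(G){:}\|_2\,\|{:}Q(G){:}\|_2.\tag{A.3}$$

Write $(\boldsymbol W_i,\boldsymbol X_i)=\Theta V_i$, where $V_i\in\mathbb R^r$ is a linear function of $(\boldsymbol W_i,\boldsymbol X_i)$ with identity covariance. Take $(\boldsymbol Y,\boldsymbol Z)=\Theta G$. For a polynomial $f$ on $\mathbb R^r$ and $h>0$, define
$$U_n(f)=\sum_{\ell\ge0}n^{-\ell/2}\sum_{i_1<\dots<i_\ell}\nabla^\ell f(0)[V_{i_1},\dots,V_{i_\ell}],\tag{A.4}$$
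$$L(h)=n\sup_{|D|_F\le1}\mathsf E\,\phi\Big(\frac{|DV_1|}{h\sqrt n}\Big),\qquad\phi(x)=\min(x^2,x^3).\tag{A.5}$$
The supremum is over matrices with $r$ columns.

**Lemma A.1.** *Suppose that Assumption 2.1 holds.*

*(i) If $\|\xi\|_{4+2\delta}\le M$, $0<\delta\le1$, and either $\varsigma\ge1/M$ or $\varsigma=0$, then Assumption 2.2 holds for every $\mathcal S$ with $K=K(d,M)$.*

*(ii) For a fixed law of $\xi$ and fixed $h>0$, we have $L(h)\to0$ uniformly over designs and index sets.*

**Proof.** Let $e_1=\xi$ and $e_2=(\xi^2-1-\xi\mathsf E\xi^3)/\varsigma$, omitting $e_2$ if $\varsigma=0$. These functions are centered and orthonormal. Each $f=a^T\boldsymbol W+b^T\boldsymbol X$ has an orthonormal expansion
$$f=\sum_{|I|\le2d}\sum_{\alpha}c_{I,\alpha}\prod_{l\in I}e_{\alpha_l}(\xi_l),\qquad\|f\|_2=|c|.$$

Let $2\le q\le3$, and replace the $e_\alpha$ by any centered functions $u_\alpha$ with $\|u_\alpha\|_q\le M_0$, where $M_0\ge1$. We claim that such a sum over $|I|\le k$ has $L^q$ norm at most $(2M_0)^k|c|$. The case $k=0$ is trivial.

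For the induction step, group the terms by $l=\max I$. The sum becomes $c_\emptyset+\sum_lD_l$, with martingale differences $D_l=\sum_\alpha u_\alpha(\xi_l)f_{l,\alpha}(\xi_1,\dots,\xi_{l-1})$. If $c^{(l)}$ collects the coefficients in $D_l$, independence and the induction hypothesis give
$$\|D_l\|_q^2\le2M_0^2(2M_0)^{2k-2}|c^{(l)}|^2.$$
Rio (2009, Proposition 2.1) states that $\|U+D\|_q^2\le\|U\|_q^2+(q-1)\|D\|_q^2$ when $\mathsf E(D\mid U)=0$. Iterating this proves the claim. The choice $u_\alpha=e_\alpha$, $q=2+\delta$ gives (i).

For (ii), fix $0<\varepsilon\le1$ and choose bounded centered $u_\alpha$ with $\|u_\alpha-e_\alpha\|_2\le\varepsilon$. Let $\tilde f$ be the result of this substitution. The linear map $e_\alpha\mapsto u_\alpha$ is within $2\varepsilon$ of the inclusion into $L^2$, so its $k$th tensor power is within $(1+2\varepsilon)^k-1$ of the inclusion. Terms with different $I$ are orthogonal. Hence
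$$\|f-\tilde f\|_2\le C_d\varepsilon\|f\|_2,\qquad\|\tilde f\|_3\le C_{d,\varepsilon}\|f\|_2,$$
where the second bound is the claim. Apply these bounds to each coordinate of $DV_1$. Minkowski's inequality and $\phi(x+y)\le8x^2+8y^3$ give
$$L(h)\le C_d\varepsilon^2h^{-2}+C_{d,\varepsilon}h^{-3}n^{-1/2}.$$
Let $n\to\infty$ and then $\varepsilon\to0$. □

The next lemma is what removes the cumulant condition.

**Lemma A.2.** *Suppose that Assumption 2.1 holds with $\varsigma>0$. Let $A,B$ be disjoint, and let $\Gamma_{A\times B}$ be the matrix $\Gamma$ for $\mathcal S=A\times B$. Then*
$$|\Gamma_{A\times B}|_F\ge c_d\,c_0^{2d}\,|\Sigma_{AA}|_F|\Sigma_{BB}|_F,\qquad c_0=\frac{\varsigma^2}{2\mathsf E\xi^4}.$$

**Proof.** *Step 1: reduction to Gaussian innovations.* For any $\mathcal S$, expand $a^T\boldsymbol W$ in products of $\xi_l$ and $\xi_l^2-1$ over sets $I$ of distinct indices, with $1\le|I|\le2d$. Neither the coefficients of this expansion nor $\Sigma$ depend on the law of $\xi$. Terms with different $I$ are orthogonal.

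The Gram matrix of $(\xi,\xi^2-1)$ has determinant $\varsigma^2$ and trace $\mathsf E\xi^4$. It therefore dominates $c_0\operatorname{diag}(1,2)$, which is $c_0$ times its Gaussian value. Tensor powers preserve this order, and $c_0\le1$. So
$$\Gamma\succeq c_0^{2d}\,\Gamma^g,\tag{A.6}$$
where $\Gamma^g$ belongs to the same design with Gaussian innovations. The Frobenius norm is monotone on positive semidefinite matrices. It remains to treat Gaussian $\xi$.

*Step 2: a product of two kernels.* Put $F_A=\sum_{j\in A}X_{1j}X_{2j}$, so that $\|F_A\|_2=|\Sigma_{AA}|_F$. Let $\mathsf E_i$ integrate out the innovations of observation $i$, and let $\Pi=(\mathrm{Id}-\mathsf E_1)(\mathrm{Id}-\mathsf E_2)$. This is an orthogonal projection, and
$$\|\Pi(F_AF_B)\|_2=\Big\|\sum_{j\in A,k\in B}W_{1,jk}W_{2,jk}\Big\|_2=|\Gamma_{A\times B}|_F.$$
The lemma is trivial if $F_A$ or $F_B$ vanishes. Otherwise we rescale so that $\|F_A\|_2=\|F_B\|_2=1$.

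Let $X_{ij}^{(a)}$ be the part of $X_{ij}$ of degree $a$, and let $F_A^{aa'}=\sum_{j\in A}X_{1j}^{(a)}X_{2j}^{(a')}$. These $d^2$ blocks are orthogonal. By the Cauchy–Schwarz inequality,
$$\|F_A^{aa'}\|_2^2=\sum_{j,j'\in A}\mathsf E(X_j^{(a)}X_{j'}^{(a)})\,\mathsf E(X_j^{(a')}X_{j'}^{(a')})\le\|F_A^{aa}\|_2\|F_A^{a'a'}\|_2.\tag{A.7}$$
Summing over $a,a'$ gives $\max_a\|F_A^{aa}\|_2\ge1/d$. The same holds for $B$.

*Step 3: choice of the effective degrees.* Define $\varepsilon_0=1/(2d)$ and $\sqrt{\varepsilon_{i+1}}=\varepsilon_i^2/(4d\,9^d)$. For some $0\le i\le2d$, the interval $(\varepsilon_{i+1},\varepsilon_i]$ contains none of the $2d$ numbers $\|F_A^{aa}\|_2$, $\|F_B^{bb}\|_2$. Let $a$ and $b$ be the largest indices with $\|F_A^{aa}\|_2>\varepsilon_i$ and $\|F_B^{bb}\|_2>\varepsilon_i$.

Let $\bar F_A$ be the sum of the blocks with both indices at most $a$, and define $\bar F_B$ similarly. By (A.7), $\|F_A-\bar F_A\|_2$ and $\|F_B-\bar F_B\|_2$ are at most $d\sqrt{\varepsilon_{i+1}}$. Hölder's inequality and (A.2) give
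$$\|F_AF_B-\bar F_A\bar F_B\|_2\le2d\,9^d\sqrt{\varepsilon_{i+1}}=\varepsilon_i^2/2.$$

The projection of $\bar F_A\bar F_B$ on the chaos of order $2a+2b$ is ${:}F_A^{aa}F_B^{bb}{:}$. It has chaos order $a+b\ge2$ in each observation, so $\Pi$ fixes it. Multilinear polynomials of independent standard Gaussian variables equal their Wick versions. Hence (A.3) yields
$$\|\Pi(\bar F_A\bar F_B)\|_2\ge\|{:}F_A^{aa}F_B^{bb}{:}\|_2\ge\varepsilon_i^2.$$
Therefore $\|\Pi(F_AF_B)\|_2\ge\varepsilon_i^2/2\ge\varepsilon_{2d}^2/2$, which depends only on $d$. □

Under $H_0$, write $v_\ell=\|{:}\Psi_\ell(\boldsymbol Y,\boldsymbol Z){:}\|_2^2$. In particular $v_2=2|\Gamma|_F^2$. The next two lemmas need only that $\boldsymbol W$ and $\boldsymbol X$ are square integrable.

**Lemma A.3.** *For every $\mathcal S$, we have $v_3\le12\operatorname{tr}(\Gamma\Gamma^0)$ and $v_4\le6|\Gamma^0|_F^2$. For $\mathcal S=\mathcal S_1$, with $\Sigma'$ as in Remark 2.2,*
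$$|\Gamma^0|_F\le8\max_A|\Sigma_{AA}|_F|\Sigma_{A^cA^c}|_F\le8|\Sigma|_F|\Sigma'|_F\le400\sqrt{v_4}.\tag{A.8}$$

**Proof.** Let $O_{il}$ have coordinates $(X_{ij}X_{lk}+X_{ik}X_{lj})/2$, $(j,k)\in\mathcal S$. For $i\ne l$ its covariance is $\Gamma^0/2$. The polynomials $\Psi_3$ and $\Psi_4$ are the diagonals of the multilinear forms $-2\boldsymbol W_1^TO_{23}$ and $O_{12}^TO_{34}$. Symmetrization does not increase the norm of a tensor. By (A.1),
$$v_3\le24\,\mathsf E(\boldsymbol W_1^TO_{23})^2=12\operatorname{tr}(\Gamma\Gamma^0),\qquad v_4\le24\,\mathsf E(O_{12}^TO_{34})^2=6|\Gamma^0|_F^2.$$

Now take $\mathcal S=\mathcal S_1$, and let $J=\sum_{j\ne k}X_{1j}X_{2j}X_{3k}X_{4k}$. Then $\|J\|_2^2=\sum_{j\ne k,\,j'\ne k'}\sigma_{jj'}^2\sigma_{kk'}^2$, so $|\Gamma^0|_F\le2\|J\|_2$. The variable $J$ is the average, over all subsets $A$, of
$$4\Big(\sum_{j\in A}X_{1j}X_{2j}\Big)\Big(\sum_{k\notin A}X_{3k}X_{4k}\Big).$$
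This proves the first inequality in (A.8). The second holds because $A$ or $A^c$ omits the deleted index.

For the third, order the variances as $\sigma_{11}\ge\sigma_{22}\ge\cdots$, and put $R=\sum_{k\ge2}z_k^2$. Then
$$\Psi_4=R(R+2z_1^2)-\sum_{k\ge2}z_k^4.$$
The Wick versions of $R$ and $R+2z_1^2$ have $L^2$ norms at least $\sqrt2|\Sigma'|_F$ and $\sqrt2|\Sigma|_F$. The Wick version of the last sum has squared norm $24\sum_{j,k\ge2}\sigma_{jk}^4\le24\sigma_{22}^2|\Sigma'|_F^2$. By (A.3),
$$\sqrt{v_4}\ge|\Sigma'|_F(2|\Sigma|_F-5\sigma_{22}).$$
This suffices when $\sigma_{22}\le|\Sigma|_F/5$.

Otherwise write $Z_j=\theta_j^TG$, with $|\theta_j|^2=\sigma_{jj}$. A unit vector $x$ bisecting the smaller angle between the lines through $\theta_1$ and $\theta_2$ satisfies $(\theta_j^Tx)^2\ge\sigma_{jj}/2$ for $j=1,2$. By (A.1), $\sqrt{v_4}\ge\sigma_{11}\sigma_{22}/2\ge|\Sigma|_F^2/50$. □

**Lemma A.4.** *Assume $H_0$ and $\Gamma\ne0$, and put*
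$$\vartheta_n=\frac{v_3}{(n-2)v_2}+\frac{v_4}{(n-2)(n-3)v_2}.$$
*For every $\mathcal S$, with absolute constants,*
$$c\min(1,\vartheta_n)^2\le d_K(n\mathcal G_{\mathcal S},\chi_\Gamma)\le C(\vartheta_n^{1/4}+n^{-1/2}).$$

**Proof.** Realize $\chi_\Gamma$ as ${:}\Psi_2{:}$. As a polynomial in $G$, its Hessian has Frobenius norm $2|\Gamma|_F$. By (3.1) and orthogonality,
$$\|n\mathcal G_{\mathcal S}-\chi_\Gamma\|_2^2\le Cv_2(n^{-2}+\vartheta_n).$$
Lemma B.2 gives the upper bound.

For the lower bound, let $\Delta$ denote the distance in question, and let $s^2=\mathsf E(n\mathcal G_{\mathcal S})^2$. Since $n^\ell\ge(n)_\ell$, we have $s^2\ge v_2(1+\vartheta_n)$. By (A.2), $\|n\mathcal G_{\mathcal S}\|_4\le9s$. Integrating tail probabilities gives
$$\frac{\vartheta_n}{1+\vartheta_n}\le\frac{\mathsf E(n\mathcal G_{\mathcal S})^2-\mathsf E\chi_\Gamma^2}{s^2}\le\int_0^\infty2x\min(2\Delta,9^4x^{-4})\,dx\le C\sqrt\Delta.\qquad\square$$

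**Proof of Theorem 3.1.** Each factor in (2.1) has the form
$$s_{il,jk}-\sigma_{jk,0}=\sigma_{jk}-\sigma_{jk,0}+\tfrac12(W_{i,jk}+W_{l,jk})-O_{il,jk}.$$
Multiply two such factors and average. Each monomial of degree $\ell$ in $\Psi$ is then replaced by its average over $\ell$ distinct observations, one for each factor. On the other hand, (A.4) gives
$$U_n(z_{a_1}\cdots z_{a_\ell})=n^{-\ell/2}\sum^*V_{i_1a_1}\cdots V_{i_\ell a_\ell}.$$
Consequently
$$\mathcal T_{\mathcal S}=U_n(f),\qquad\mathcal G_{\mathcal S}={:}f(G){:},\qquad\text{where }f=\sum_{\ell=0}^4\frac{n^{\ell/2}}{(n)_\ell}\Psi_\ell\circ\Theta.\tag{A.9}$$

Let $q=2+\delta$. Assumption 2.2 and Minkowski's inequality in $L^{q/2}$ give $\|DV_1\|_q\le K|D|_F$. Since $\phi(x)\le x^q$, it follows that $L(h)\le nK^q(h\sqrt n)^{-q}$. Take $h=c_4^{-1/2}Kn^{1/q-1/2}$, with $c_4$ from Lemma B.3. Then $L(h)\le c_4$, and that lemma proves the theorem when $h\le1$. When $h>1$ the bound is trivial. □

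**Proof of Theorem 2.3.** Lemma A.3 gives $\vartheta_n\le C(\tau_n+\tau_n^2)$ for every $\mathcal S$. By Lemma A.4, and because distances are at most one,
$$d_K(n\mathcal T_{\mathcal S},\chi_\Gamma)\le d_K(\mathcal T_{\mathcal S},\mathcal G_{\mathcal S})+C(\tau_n^{1/4}+n^{-1/2}).\tag{A.10}$$
Theorem 3.1 now gives the upper bound. For $\mathcal S_1$, (A.8) gives $\vartheta_n\ge c\tau_n^2$. The lower bound follows from Lemma A.4, Theorem 3.1 and the triangle inequality. □

**Proof of Theorem 2.1.** Each $\Gamma_{A\times A^c}$ is a principal submatrix of $\Gamma$. If $\varsigma>0$, Lemma A.2 and (A.8) therefore give
$$|\Gamma^0|_F\le8c_d^{-1}c_0^{-2d}|\Gamma|_F.$$
This is (2.2), and it implies $\tau_n\le C/n$. For each $h\in(0,1]$, Lemmas A.1(ii) and B.3, together with (A.9) and (A.10), show that $\limsup_n\Delta_n^*\le Ch$. This proves (i).

Part (ii) follows from (A.10), Lemma A.1(i) and Theorem 3.1, because $n^{-1/4}\le n^{-\delta/(4+2\delta)}$.

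For (iii), let $\pi\le1/2$ be the probability of one atom of $\xi$, and let $E$ be the event that $\xi_1$ equals that atom. As $u$ ranges over positive functions of $\xi_2$, the product $\mathsf Eu\cdot\mathsf E(1/u)$ takes every value in $[1,\infty)$. After rescaling, we can arrange that $\mathsf Eu=\mathsf E(1/u)=(1-\pi)/\pi$.

Put $f=u\mathbf 1_E-\mathbf 1_{E^c}$. Both $f$ and $1/f$ are centered, so both lie in the span of $\xi_1$, $\xi_2$ and $\xi_1\xi_2$. Take
$$X_1=f,\qquad X_2=1/f+\xi_3/n.$$
Then $X_1X_2=1+f\xi_3/n$. Hence $|\Gamma|_F=2\mathsf Ef^2/n^2$, whereas $|\Gamma^0|_F\ge2$, and so $\tau_n\to\infty$. By Lemma A.1(i), Assumption 2.2 holds with $\delta=1$ and bounded $K$. The lower bound in (2.4) completes the proof. □

**Proof of Corollary 3.1.** By (A.9) and orthogonality, $\mathsf{Var}(\mathcal T_{\mathcal S})=\sum_{\ell=2}^4v_\ell/(n)_\ell$. Thus
$$\frac{\mathsf{Var}(n\mathcal T_{\mathcal S})}{2|\Gamma|_F^2}=\frac n{n-1}(1+\vartheta_n).$$
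Part (i) follows from Lemma A.4 and Theorem 3.1.

For (ii) it suffices to check (2.2), since the rest of the preceding proof applies to every $\mathcal S$. If $\mathcal S=A\times B$, then
$$|\Gamma^0|_F\le|\Sigma_{AA}|_F|\Sigma_{BB}|_F+|\Sigma_{AB}|_F^2\le2|\Sigma_{AA}|_F|\Sigma_{BB}|_F,$$
and Lemma A.2 applies. If $d=1$, then $\Gamma^g=\Gamma^0$ in (A.6). □

**Proof of Theorem 2.2.** Let $\xi=(1-\beta)g+\beta\zeta$ with independent $\beta,g,\zeta$. Here $\beta$ is Bernoulli$(1/2)$, $g\sim N(0,1)$, and $\zeta$ is symmetric with variance one and bounded fourth moment. Then $\varsigma^2=\nu:=\mathsf{Var}(\xi^2)\ge1$. Put
$$S=n^{-1/2}\sum_i(\xi_i^2-1),\qquad Q=n^{-1}\sum_i(\xi_i^2-1)^2.$$
By (A.9) and Lemma A.3,
$$\frac{n\hat T_n}2=\frac n{n-1}(S^2-Q)+R,\qquad\mathsf ER^2\le C/n.$$
Since $\chi_\Gamma/2=\nu(\eta_1-1)\ge-\nu$, we have $\Delta_n\ge\mathsf P(n\hat T_n/2<-\nu)$.

Split $S=S_0+S_1$ and $Q=Q_0+Q_1$ according to whether $\beta_i=0$ or $1$. Suppose that $\epsilon_n\le1$ satisfies
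$$n^{2/5}\epsilon_n\to\infty,\qquad\liminf_n\mathsf P(Q_1-\mathsf EQ_1\ge\epsilon_n)>0.\tag{A.11}$$
The variable $S_1$ is centered with bounded variance. For a large constant $C_1$, the event
$$E_n=\Big\{Q_1-\mathsf EQ_1\ge\epsilon_n,\ |S_1|\le C_1,\ \sum_i(1-\beta_i)\ge n/4\Big\}$$
therefore has probability bounded away from zero.

Condition on $(\beta_i,\zeta_i)_{i\le n}$. On $E_n$, the classical Berry–Esseen theorem puts $S_0$ within Kolmogorov distance $Cn^{-1/2}$ of a centered normal law with variance in $[1/2,2]$. Hence
$$\mathsf P(E_n,\ S^2\le\epsilon_n/4)\ge c\sqrt{\epsilon_n}$$
for large $n$. By Chebyshev's inequality, $|Q_0-\mathsf EQ_0|$ and $|R|$ are at most $\epsilon_n/4$, except with probability $C/(n\epsilon_n^2)=o(\sqrt{\epsilon_n})$. When all these events occur, $S^2-Q\le-\nu-\epsilon_n/2$, and so $n\hat T_n/2<-\nu$. Thus (A.11) implies $\Delta_n\ge c\sqrt{\epsilon_n}$.

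(i) Let $q=2+\delta$. Take $\zeta^2=n^{1/q}$ with probability $1/n$, and otherwise $\zeta^2=b_n:=(1-n^{1/q-1})/(1-1/n)$. Then $0\le1-b_n\le n^{1/q-1}$ and $\mathsf E|\zeta|^{2q}\le2$, so $\|\xi\|_{2q}\le2$.

With probability tending to $1-e^{-1/2}$, some $i$ has $\beta_i=1$ and $\zeta_i^2=n^{1/q}$. In that case
$$Q_1-\mathsf EQ_1\ge\frac{(n^{1/q}-1)^2}{2n}-n^{2/q-2}.$$
So (A.11) holds with $\epsilon_n=n^{2/q-1}/3$.

(ii) Choose $a\in(q,10/3)$ with $1/2-1/a<\gamma$. Take a fixed $\zeta$ with $\mathsf P(\zeta^2>x)\sim cx^{-a}$. Then $n^{1-2/a}(Q_1-\mathsf EQ_1)$ converges to a nondegenerate stable law of index $a/2\in(1,2)$, whose support is $\mathbb R$. So (A.11) holds with $\epsilon_n=n^{2/a-1}$. □

**Details for Example 3.1.** Here $W_{jk}=\xi_0(\xi_j+\xi_k)+\xi_j\xi_k$. Let $u_l$ be the indicator vector of the ordered pairs containing $l$, and let $P$ be the projection on symmetric arrays. Then $\Gamma=\sum_lu_lu_l^T+2P$. Also $|u_l|^2=2(p-1)$, and $u_l^Tu_{l'}=2$ for $l\ne l'$.

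For $p\ge3$, the nonzero eigenvalues of $\Gamma$ are therefore $4p-2$, $2p-2$ and $2$, with multiplicities $1$, $p-1$ and $p(p-3)/2$. So $|\Gamma|_F\sim2p^{3/2}$ and $\chi_\Gamma/p^{3/2}\Rightarrow N(0,8)$. Since $\Sigma=I+\mathbf 1\mathbf 1^T$, we have $|\Gamma^0|_F\sim2p^2$ and $\operatorname{tr}\Gamma^0=5p(p-1)$. Hence $\tau_n\asymp\sqrt p/n$, and Lemma A.3 gives $v_3=O(p^3)$.

The vectors $\boldsymbol W$ and $\boldsymbol X$ are uncorrelated. We may thus take $Z_j=g_0+g_j$, with i.i.d. standard normal variables $g_j$ independent of $\boldsymbol Y$. The projection of ${:}\Psi_4{:}$ on $H_4(g_0)$ is $p(p-1)H_4(g_0)$. Disjoint pairs of indices contribute $24$ each to $v_4$, so $v_4=24p^2(p-1)^2+O(p^3)$. The rest of ${:}\Psi_4{:}$ therefore has $L^2$ norm $O(p^{3/2})$. It follows that
$$n\mathcal G_{\mathcal S_1}=\chi_\Gamma+(1+o(1))\frac{p^2}nH_4(g_0)+o_{\mathsf P}(p^{3/2}).$$
Lemma A.1(i) and Theorems 2.3 and 3.1 give the assertions. □

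## APPENDIX B: LEMMAS FOR GAUSSIAN APPROXIMATION

Let $G,G'$ be independent $N(0,I_r)$ vectors, and put $G_\theta=G\cos\theta+G'\sin\theta$. The first lemma is a weighted, vector valued form of Kane's inequality.

**Lemma B.1.** *Let $F$ be a vector of polynomials of degree at most $m$, where $m\ge1$. Let $a\ge0$ be a continuous function. Then*
$$\mathsf P\{|F(G)|<a(G)|\nabla F(G)|\}\le Cm^2\,\mathsf E\sup_\theta a(G_\theta).$$

**Proof.** First let $u$ be a trigonometric polynomial of degree at most $m$. We claim that $\{\theta:|u|<b|u'|\}$ has normalized measure at most $8m^2b$. We may assume that $u\not\equiv0$ and $0<b\le1/(2m)$.

Factor $u=ce^{-\mathrm im\theta}\prod_j(e^{\mathrm i\theta}-z_j)$, with at most $2m$ factors. Off the zeros,
$$|u'/u|\le m+\sum_j|e^{\mathrm i\theta}-z_j|^{-1}.$$
So $|u|<b|u'|$ forces $|e^{\mathrm i\theta}-z_j|<4mb$ for some $j$. Each of these sets has normalized measure at most $4mb$, which proves the claim.

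Now let $\gamma$ be an independent standard Gaussian vector, and put $u(\theta)=\gamma^TF(G_\theta)$. Given $G$, the variable $u'(0)=\gamma^T\nabla F(G)G'$ has second moment $|\nabla F|^2$ and fourth moment at most $9|\nabla F|^4$. By the Paley–Zygmund inequality, $|u'(0)|\ge|\nabla F|/2$ with conditional probability at least $1/16$. By Chebyshev's inequality, $|u(0)|>6|F|$ with conditional probability at most $1/36$. The probability in the lemma is therefore at most
$$32\,\mathsf P\{|u(0)|<12a(G)|u'(0)|\}.$$
The pair $(G_\theta,\partial_\theta G_\theta)$ has the law of $(G,G')$ for every $\theta$. Average over $\theta$, and apply the claim with $b=12\sup_\theta a(G_\theta)$. □

**Lemma B.2.** *Let $g$ be a quadratic polynomial with $\sigma=|\nabla^2g|_F>0$, and let $e$ be a polynomial of degree at most four. Then*
$$d_K\{g(G)+e(G),\,g(G)\}\le C(\|e(G)\|_2/\sigma)^{1/2}.$$

**Proof.** We may assume that $e\not\equiv0$, so that $e(G)\ne0$ almost surely. It suffices to bound $\mathsf P(|g-t|\le|e|)$ uniformly in $t$.

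Put $a=2(|e|/\sigma)^{1/2}$. If $|g-t|\ge a|\nabla g|$ and $|\nabla g|\ge a\sigma$, then $|g-t|\ge4|e|$. Apply Lemma B.1 with $F=g-t$ and with $F=\nabla g$. This bounds the probability by $C\,\mathsf E\sup_\theta a(G_\theta)$.

The function $\theta\mapsto e(G_\theta)$ has at most nine nonzero Fourier coefficients. Hence $\mathsf E\sup_\theta e(G_\theta)^2\le9\|e(G)\|_2^2$, and Jensen's inequality finishes the proof. □

**Lemma B.3.** *Let $V_1,\dots,V_n$ be any i.i.d. centered vectors in $\mathbb R^r$ with identity covariance. Define $U_n$ and $L$ by (A.4) and (A.5). For each $m$ there are constants $c_m\in(0,1/2)$ and $C_m$ such that the following holds. If $0<h\le1$ and $L(h)\le c_m$, then every polynomial $f$ of degree at most $m$ satisfies*
$$d_K\{U_n(f),\,{:}f(G){:}\}\le C_mh.$$

**Proof.** We may assume that $f$ is nonconstant. After subtracting a constant from $f$, it suffices to compare the two distribution functions at zero. Write $L=L(h)$ and $s=h\sqrt n$.

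Take $D$ in (A.5) to be a unit row vector, and put $x=|DV_1|$. Since $\mathsf Ex^2\mathbf 1_{x\ge1/2}\ge3/4$, we have $L\ge\frac34h^{-2}\min\{1,1/(2s)\}$. As $L<3/4$ and $h\le1$, this gives
$$s^{-3}\le3L/n.\tag{B.1}$$
In particular, $s$ is as large as we wish when $c_m$ is small.

*Step 1: operators on polynomials.* Let $G_1,\dots,G_n$ be i.i.d. $N(0,I_r)$, independent of the $V_i$, and take $G=n^{-1/2}\sum_iG_i$. Define
$$\mathcal A_iP=P+n^{-1/2}V_i^T\nabla P,\qquad(\mathcal B_iP)(z)=\mathsf E_{G'}P\{z+n^{-1/2}(G_i+\sqrt{-1}\,G')\}.$$
These are differential operators with constant coefficients. They commute, and they preserve the part of top degree. Moreover
$$(\mathcal A_1\cdots\mathcal A_nf)(0)=U_n(f),\qquad(\mathcal B_1\cdots\mathcal B_nf)(z)=g(z+G),$$
where $g(z)=\mathsf Ef(z+\sqrt{-1}\,G')$. Note that $g(G)={:}f(G){:}$.

Give the polynomials of degree at most $m$ the Euclidean norm
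$$|P|_h^2=\sum_{k=0}^mh^{2k}|\nabla^kP(0)|^2.$$
For $P\ne0$, put
$$\varphi(P)=P(0)/|P|_h,\qquad\omega(P)=1-\varphi(P)^2.$$
Then
$$\big|1-2\cdot\mathbf 1_{P(0)\le0}-\varphi(P)\big|=1-|\varphi(P)|\le\omega(P).\tag{B.2}$$

*Step 2: one replacement.* Let $\Phi$ be $\varphi$ or $\omega$. It is bounded and homogeneous of degree zero. Its first three derivatives have operator norms bounded by an absolute constant on $\{|P|_h\ge1/2\}$. For $|P|_h=1$ and $P+u\ne0$, we therefore have
$$\Big|\Phi(P+u)-\Phi(P)-\Phi'(P)u-\tfrac12\Phi''(P)[u,u]\Big|\le C\phi(|u|_h).\tag{B.3}$$
This follows from Taylor's formula when $|u|_h\le1/2$, and from boundedness otherwise.

Fix a nonconstant $P$ with $|P|_h=1$. Let $T$ be the linear map $v\mapsto n^{-1/2}v^T\nabla P$. Its squared Hilbert–Schmidt norm is
$$n^{-1}\sum_kh^{2k}|\nabla^{k+1}P(0)|^2=\omega(P)/s^2.$$
We have $\mathcal A_iP-P=TV_i$. Since $\phi(\lambda x)\le\lambda^2\phi(x)$ for $0\le\lambda\le1$,
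$$\mathsf E\phi(|TV_i|_h)\le\omega(P)L/n.$$

Next, Taylor's formula gives $\mathcal B_iP-P=TG_i+R$, where
$$R=\sum_{\ell\ge2}\frac{n^{-\ell/2}}{\ell!}\langle\nabla^\ell P,\,{:}G_i^{\otimes\ell}{:}\rangle.$$
The coefficients of $R$ are centered and uncorrelated with $G_i$. By (A.1),
$$\mathsf E|R|_h^2=\sum_{\ell\ge2}\frac{n^{-\ell}}{\ell!}\sum_kh^{2k}|\nabla^{k+\ell}P(0)|^2\le\omega(P)s^{-4}.$$
Thus $\mathsf E|TG_i+R|_h^2\le2\omega(P)s^{-2}$. By (A.2) and Minkowski's inequality, $\mathsf E|TG_i+R|_h^3\le C_m\omega(P)s^{-3}$.

Apply (B.3) to both increments and take expectations. The linear terms vanish. The quadratic terms differ only by $\frac12\mathsf E\Phi''(P)[R,R]$. Together with (B.1), this gives
$$|\mathsf E\Phi(\mathcal A_iP)-\mathsf E\Phi(\mathcal B_iP)|\le C_m'\,\omega(P)L/n.\tag{B.4}$$
The same expansion gives $|\mathsf E\omega(\mathcal B_iP)-\omega(P)|\le C\omega(P)s^{-2}$. For small $c_m$ it follows that
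$$\omega(P)\le2\,\mathsf E\omega(\mathcal B_iP).\tag{B.5}$$
By homogeneity, (B.4) and (B.5) hold for every nonconstant $P$.

*Step 3: summing the replacements.* Put
$$F_i=\mathcal A_1\cdots\mathcal A_i\mathcal B_{i+1}\cdots\mathcal B_nf,\qquad w=\max_{0\le i\le n}\mathsf E\omega(F_i).$$
Then $F_i=\mathcal A_iP_i$ and $F_{i-1}=\mathcal B_iP_i$, where $P_i$ is nonconstant and independent of $(V_i,G_i)$. Condition on $P_i$ and use (B.4) and (B.5). If $c_m\le1/(4C_m')$, we obtain
$$|\mathsf E\Phi(F_i)-\mathsf E\Phi(F_{i-1})|\le2C_m'Lw/n\le w/(2n).$$
With $\Phi=\omega$, summation gives $w\le\mathsf E\omega(F_0)+w/2$, so $w\le2\mathsf E\omega(F_0)$. With $\Phi=\varphi$, summation and (B.2) give
$$2\,|\mathsf P\{F_n(0)\le0\}-\mathsf P\{F_0(0)\le0\}|\le\tfrac52w\le5\,\mathsf E\omega(F_0).\tag{B.6}$$

*Step 4: the Gaussian end.* Let $\rho_k=|\nabla^kg(G)|$. Then
$$\omega(F_0)=\sum_{k=1}^m\frac{h^{2k}\rho_k^2}{\sum_{\ell=0}^mh^{2\ell}\rho_\ell^2}.$$
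The $k$th summand lies in $[0,1]$. It exceeds $x>0$ only if $\rho_{k-1}<hx^{-1/2}\rho_k$. By Lemma B.1 with $F=\nabla^{k-1}g$, this event has probability at most $Cm^2hx^{-1/2}$. Integrating over $0<x<1$ and summing over $k$ gives $\mathsf E\omega(F_0)\le Cm^3h$. The lemma follows from (B.6). □
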